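\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
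\DeclareMathOperator{\sgn}{sgn}

\title{Minimizing sequences of exact extremals for a class of\\ non-convex scalar extremization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without convexity an integral functional may have no minimizer, and Ekeland's principle gives only approximate solutions of its Euler--Lagrange equation. We remove the error for the functionals $\int_\Omega V(x,u)+W(x,\nabla u)\,dx$, where $u$ is scalar, $\Omega\subset\R^n$ is a bounded Lipschitz domain, $n\ge2$, and the Dirichlet datum is Lipschitz. Here $W$ is a Carath\'eodory function with growth of order $p>1$, and $V$ is $C^1$ in $u$, uniformly in $x$, with a one-sided growth bound. Neither has to be convex, and nothing is assumed about the wells of $W$ or the minimizers of the relaxed problem. We prove that there is a minimizing sequence made of exact weak solutions of the Euler--Lagrange equation, written with proximal subgradients where $W$ is not differentiable. These solutions are equi-H\"older and satisfy the Weierstrass condition almost everywhere up to an arbitrarily small error. As an application, the set of stationary values has the same infimum as the functional, and it is infinite whenever the minimum is not attained.
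\end{abstract}

\section{Introduction}

For a scalar integral functional that is convex in the gradient, the direct method gives a minimizer, and the minimizer solves the Euler--Lagrange equation. The energies used for phase transitions, thin films and pattern formation are not convex. Their minimizing sequences oscillate more and more finely, and the infimum is often not attained. One may then look for stationary points, or \emph{extremals}, in place of minimizers. This is the extremization problem of Ekeland \cite{Eke77}. Basco \cite{Bas} studied the regularity of extremals for control systems, motivating the question with the non-convex energies
\begin{equation}\label{Phi}
\Phi(u)=\int_\Omega V(x,u)+W(x,\nabla u)\,dx,\qquad \Omega\subset\R^n .
\end{equation}
In that work the existence of extremals is a standing hypothesis. If extremals are to replace the missing minimizers, one needs more than existence: some of them should have nearly minimal energy.

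The classical tools do not give this. Attainment of the minimum needs conditions that link the data to the wells of $W$ (see \cite{Cel,Fri,FFM,DM}). Relaxation \cite{ET} gives a minimizer of a different functional. Ekeland's variational principle \cite{Eke74} gives a minimizing sequence along which the first variation tends to zero, but the Palais--Smale condition fails and the equation is lost in the limit. The equation itself has been solved under weak forms of monotonicity \cite{Hun}. Explicit constructions and convex integration give exact solutions of many non-monotone equations (see \cite{Hol,MS,KY,Yan,LY}), provided that the graph of the flux has a suitable shape. We know of no published result that places exact extremals near the infimum of \eqref{Phi} for arbitrary $V$ and $W$.

In this paper we prove such a result for scalar $u$ and $n\ge2$, on bounded Lipschitz domains with Lipschitz Dirichlet data. We assume that $W$ is continuous in the gradient with growth of order $p>1$, and that $V$ is $C^1$ in $u$, uniformly in $x$, with a one-sided growth bound. Then for every $\eps>0$ there is an exact extremal whose energy is within $\eps$ of the infimum. Its Weierstrass excess function is at least $-\eps$ almost everywhere. No bound on the derivative of $W$ is needed, and the data need not be generic.

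The proof has two parts. The first constructs a set-valued inversion mapping for the Euler--Lagrange operator of $W$. Its graph is weakly compact, and it can be made to respect, up to a small error, the comparison principle with one prescribed state. Here we use a cone construction for monotone graphs which, in Minty's coordinates \cite{Min}, is the step of Brehm's extension theorem \cite{Bre}. We combine it with plane waves from compensated compactness \cite{Tar}, a patching device from selection theory \cite{Fry}, and the Baire category method in the form given by Kirchheim \cite{Kir}.

The second part controls the energy. The inversion mapping has no variational structure, and the relaxed minimizers may form a degenerate continuum, so we cannot rely on a perturbation argument near one of them. We use instead the order structure of scalar problems, in the spirit of the method of subsolutions \cite{Ama}. A strict subsolution is raised in small steps until it becomes a solution. An almost increasing path has bounded length in $L^1$, and this keeps the total gain of energy small.

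Section 2 contains notation and background, and Section 3 the assumptions. Section 4 states and proves the main theorem. Section 5 applies it to stationary values and to Ginzburg--Landau type energies.

\section{Background}

We write $|E|$ for Lebesgue measure, $\one_E$ for the indicator function of $E$, $t_+=\max\{t,0\}$, and $\wto$ for weak convergence. Integrals are over $\Omega$ unless stated otherwise, and $C$ denotes a constant that may change from line to line. We fix $p\in(1,\infty)$ and $q=p/(p-1)$. The conjugate and the convex envelope of $W(x,\cdot)$ are $W^*(x,\cdot)$ and $W^{**}(x,\cdot)$.

We use two facts from \cite[Chapter III]{CV}. A set-valued map from $\Omega$ to a Polish space, with non-empty values and measurable graph, has a Lebesgue measurable selection. If its values are closed, it has a pointwise dense sequence of such selections.

\subsection{Extremization problems}

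Let $\Phi$ be the functional \eqref{Phi} on $S=\bar u+W^{1,p}_0(\Omega)$, and put $b(x,s)=\partial_sV(x,s)$. A vector $\sigma$ is a \emph{proximal subgradient} of $W(x,\cdot)$ at $\xi$ if, for some $C$ and all $\zeta$ near $\xi$,
\[
W(x,\zeta)\ge W(x,\xi)+\sigma\cdot(\zeta-\xi)-C|\zeta-\xi|^2 .
\]
A bounded function $u\in S$ is an \emph{extremal} if there is $\sigma\in L^q(\Omega;\R^n)$ such that $\dv\sigma=b(x,u)$ in distributions and $\sigma(x)$ is a proximal subgradient of $W(x,\cdot)$ at $\nabla u(x)$ for a.e.\ $x$. If $W(x,\cdot)$ is differentiable, then $\sigma=D_\xi W(x,\nabla u)$, and $u$ is a weak solution of
\[
\dv D_\xi W(x,\nabla u)=\partial_sV(x,u).
\]
As in \cite{Bas}, $\langle\delta\rangle_S\Phi$ denotes the set of values of $\Phi$ at its extremals. The \emph{relaxed functional} $\overline\Phi$ is obtained from $\Phi$ by replacing $W$ with $W^{**}$.

\subsection{A model without minimizers}\label{sec:GL}

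The motivating example of \cite[Section 2.2]{Bas} is the Ginzburg--Landau type energy
\begin{equation}\label{GL}
\Phi_{GL}(u)=\int (u^2-\alpha)^2+\gamma\,\big||\nabla u|^2-\beta\big|\,dx,\qquad \alpha\ge0,\quad\beta,\gamma>0 .
\end{equation}
Take $\alpha=0$ and $\bar u=0$. If $u$ is $\sqrt\beta$ times the distance from the union of $\partial\Omega$ and a fine family of parallel hyperplanes, then $\Phi_{GL}(u)$ is small. So the infimum is $0$. It is not attained, since $u=0$ and $|\nabla u|^2=\beta$ are incompatible.

\subsection{Monotone graphs}

For $z=(\xi,\sigma)$ and $z'=(\xi',\sigma')$ in $\R^n\times\R^n$ put
\[
Q(z)=\xi\cdot\sigma,\qquad B(z,z')=\xi\cdot\sigma'+\xi'\cdot\sigma,\qquad \psi(z)=|\xi|^p+|\sigma|^q .
\]
Thus $Q(z+z')=Q(z)+B(z,z')+Q(z')$. On $Y=L^p(\Omega;\R^n)\times L^q(\Omega;\R^n)$ put $\cQ(z)=\int Q(z)$ and $\Psi(z)=\int\psi(z)$. By uniform convexity,
\begin{equation}\label{RR}
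z_m\wto z\ \text{ and }\ \limsup_m\Psi(z_m)\le\Psi(z)\quad\Longrightarrow\quad z_m\to z\text{ in norm}.
\end{equation}
For a unit vector $\omega$ let $L_\omega=\{(t\omega,\tau):t\in\R,\ \tau\cdot\omega=0\}$. The form $Q$ vanishes on $L_\omega$ and is affine on its translates. If $n\ge2$, every $z$ with $Q(z)=0$ lies in some $L_\omega$.

A set $G\subset\R^{2n}$ is \emph{monotone} if $Q(z-z')\ge0$ for all $z,z'\in G$. Monotone subsets of $Y$ are defined in the same way with $\cQ$. We identify operators with their graphs. The following facts are standard; see \cite{Min} and \cite[Chapter 32]{Zei}.
\begin{enumerate}[label=(M\arabic*)]
\item A monotone set $G\subset\R^{2n}$ is maximal if and only if $\pi(z)=\xi+\sigma$ maps it onto $\R^n$. The maximal monotone sets are exactly the sets $\{\frac12(y+\phi(y),y-\phi(y)):y\in\R^n\}$ with $\phi$ $1$-Lipschitz.
\item In a reflexive space, the sum of two maximal monotone operators is maximal monotone if one of them is everywhere defined.
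\item In a reflexive space, a maximal monotone operator that maps bounded sets to bounded sets is everywhere defined.
\item An everywhere defined continuous monotone map is maximal. In $\R^n$, an everywhere defined, locally bounded monotone operator is maximal if and only if it has closed graph and convex values.
\end{enumerate}

\section{Problem statement and main assumptions}

We ask whether $\inf\langle\delta\rangle_S\Phi=\inf_S\Phi$. The assumptions are the following, where $c\ge1$ is a constant.

\begin{assum}\label{A1}
$\Omega\subset\R^n$ is a bounded Lipschitz domain, $n\ge2$, and $\bar u:\overline\Omega\to\R$ is Lipschitz.
\end{assum}

\begin{assum}\label{A2}
$W:\Omega\times\R^n\to\R$ is measurable in $x$, continuous in $\xi$, and
\[
c^{-1}|\xi|^p-c\le W(x,\xi)\le c(|\xi|^p+1).
\]
\end{assum}

\begin{assum}\label{A3}
$V:\Omega\times\R\to\R$ is measurable in $x$ and $C^1$ in $s$, and $V(\cdot,0)\in L^1(\Omega)$. On each bounded interval the functions $b(x,\cdot)$, $x\in\Omega$, are uniformly bounded and equicontinuous. For some $\kappa\in[0,p-1)$,
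\[
\sgn(s)\,b(x,s)\ge-c(1+|s|^\kappa).
\]
\end{assum}

\begin{remark}
\begin{enumerate}[label=(\alph*)]
\item These assumptions make $\Phi$ and $\overline\Phi$ coercive and bounded below on $S$. They hold for \eqref{GL} with $p=2$.
\item If $W$ is differentiable, the flux $D_\xi W$ need not be coercive or of power growth. There is no upper growth bound on $V$.
\item The condition $n\ge2$ is used to place the vectors $(0,\sigma)$ in a subspace $L_\omega$.
\end{enumerate}
\end{remark}

\section{Nearly optimal extremals}

\begin{theorem}[Exact extremals near the infimum]\label{main}
Let Assumptions \ref{A1}--\ref{A3} hold. For every $\eps\in(0,1]$ there are $u\in S\cap C(\overline\Omega)$ and $\sigma\in L^q(\Omega;\R^n)$ such that:
\begin{enumerate}[label=\rm(\roman*)]
\item $\dv\sigma=\partial_sV(x,u)$ in distributions.
\item For a.e.\ $x\in\Omega$ and all $\zeta\in\R^n$,
\[
W(x,\zeta)-W(x,\nabla u)-\sigma\cdot(\zeta-\nabla u)\ge-\eps\min\{1,|\zeta-\nabla u|^2\}.
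\]
\item $\Phi(u)\le\inf_S\overline\Phi+\eps\le\inf_S\Phi+\eps$.
\end{enumerate}
In particular $u$ is an extremal. These functions $u$ are bounded in $W^{1,p}(\Omega)$ and in a H\"older space $C^{0,a}(\overline\Omega)$, $a>0$, independently of $\eps$.
\end{theorem}

If $V(x,\cdot)$ is convex, then (i) and (ii) imply $\Phi(u)\le\inf_S\Phi+\eps|\Omega|$. So the example of Section \ref{sec:GL} shows that $\eps=0$ is not allowed in either (ii) or (iii). For non-convex $V$ there is no such implication. For instance, $u=0$ satisfies (i) and (ii) for $W=|\xi|^2$, $V=(s^2-\alpha)^2$ and $\bar u=0$, and it is far from optimal when $\alpha$ is large.

\subsection{Some preparatory results}

Throughout this subsection $\eps\in(0,1]$ and $M>0$ are fixed. Let $K_\eps(x)$ be the set of all $z=(\xi,\sigma)$ such that
\[
W(x,\zeta)\ge W(x,\xi)+\sigma\cdot(\zeta-\xi)-\eps\min\{1,|\zeta-\xi|^2\}\qquad\forall\zeta\in\R^n .
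\]
These sets are closed, and $x\mapsto K_\eps(x)$ has measurable graph. Their points satisfy
\begin{equation}\label{fenchel}
W(x,\xi)+W^*(x,\sigma)\le Q(z)+\eps .
\end{equation}
Assumption \ref{A2} gives $W^{**}(x,\xi)+W^*(x,\sigma)\ge C^{-1}\psi(z)-C$. Hence there are $c_1,c_2>0$, independent of $x$ and $\eps$, such that
\[
D=\{z\in\R^{2n}:\psi(z)\le c_1Q(z)+c_2\}
\]
contains $K_\eps(x)$ and the graph of $\partial W^{**}(x,\cdot)$. The set $D$ meets each translate of each $L_\omega$ in a closed convex set. From $Q(z)=Q(z-z')+B(z,z')-Q(z')$ and Young's inequality,
\begin{equation}\label{young}
\psi(z)\le2c_1Q(z-z')+C(\psi(z')+1)\qquad\forall z\in D,\ z'\in\R^{2n}.
\end{equation}

\begin{lemma}\label{polar}
The set $K_\eps(x)$ is not empty. If $Q(z-k)\ge0$ for all $k\in K_\eps(x)$, then $z\in K_\eps(x)$.
\end{lemma}

\begin{proof}
We omit $x$. Given $z=(\xi,\sigma)$ and $t>0$, let $\xi_t$ minimize $\zeta\mapsto W(\zeta)-\sigma\cdot\zeta+t|\zeta-\xi|^2$. Put $\sigma_t=\sigma-2t(\xi_t-\xi)$ and $k_t=(\xi_t,\sigma_t)$. Minimality reads
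\[
W(\zeta)\ge W(\xi_t)+\sigma_t\cdot(\zeta-\xi_t)-t|\zeta-\xi_t|^2\qquad\forall\zeta .
\]
As $t\to0$, the points $\xi_t$ stay bounded, $\sigma_t\to\sigma$, and $W(\xi_t)-\sigma\cdot\xi_t\to-W^*(\sigma)$. Since $W^*$ is continuous, $k_t$ satisfies \eqref{fenchel} for small $t$. Together, the two inequalities give $k_t\in K_\eps$ for small $t$. Finally, $Q(z-k_t)=-2t|\xi_t-\xi|^2$. If this is non-negative, then $z=k_t$.
\end{proof}

Let $\cF=\{f\in L^\infty(\Omega):|f|\le M\}$, with the weak$^*$ topology. For $f\in\cF$ put
\[
\cZ_f=\{(\nabla u,\sigma)\in Y:u\in S,\ -\dv\sigma=f\}.
\]
We write $f_z=f$ when $z\in\cZ_f$. Note that $\cQ(z-z')=0$ for $z,z'\in\cZ_f$. Let $e(f)$ be the gradient of the Newtonian potential of $f\one_\Omega$, normalized by $-\dv e(f)=f$. Then $e:\cF\to L^q$ is norm continuous, and $z^f=(\nabla\bar u,e(f))\in\cZ_f$. Define
\[
\cX=\Big\{z\in\bigcup_{f\in\cF}\cZ_f:z(x)\in D\text{ a.e.}\Big\},\qquad
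\cX_t(z_0)=\{z\in\cX:Q(z-z_0)\ge-t\text{ a.e.}\}
\]
for $z_0\in\cX$ and $t\ge0$.

\begin{lemma}\label{compact}
The sets $\cX$ and $\cX_t(z_0)$ are weakly compact. The functions $u\in S$ with $(\nabla u,\sigma)\in\cX$ for some $\sigma$ form a bounded subset of some $C^{0,a}(\overline\Omega)$. In particular, weak convergence in $\cX$ implies uniform convergence of $u$.
\end{lemma}

\begin{proof}
Integrating \eqref{young} with $z'=z^f$ shows that $\cX$ is bounded. For $\varphi\in C_c^\infty(\Omega)$ we have $\int\varphi Q(z)=\int u(\varphi f_z-\sigma\cdot\nabla\varphi)$. By Rellich's theorem this passes to weak limits. Taking $\varphi\ge0$, we see that the inequalities defining $\cX$ and $\cX_t(z_0)$ pass to weak limits too.

Let $u'\in S$ and $E=\{u\ne u'\}$. Test the equation with $u-u'$ and use Poincar\'e's inequality in $W^{1,1}_0$. This gives
\[
\int_EQ(z)\le\int_E\sigma\cdot\nabla u'+CM\int_E|\nabla u-\nabla u'| .
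\]
Since $z(x)\in D$, it follows that $\int_E(|\nabla u|^p+1)\le C\int_E(|\nabla u'|^p+1)$. So $u$ is a quasi-minimum with a fixed constant and a fixed Lipschitz trace. On a Lipschitz domain such functions are bounded in some $C^{0,a}(\overline\Omega)$, by De Giorgi's estimates \cite[Chapter 7]{Giu}.
\end{proof}

The goal of this subsection is the following result. For constant $N$ it says that $f\mapsto\cE\cap\cZ_f$ is a set-valued inversion mapping with non-empty values and compact graph.

\begin{prop}[Inversion mapping]\label{inv}
There is a weakly compact set $\cE\subset\cX$ such that:
\begin{enumerate}[label=\rm(\roman*)]
\item Every $z\in\cE$ satisfies $z(x)\in K_\eps(x)$ a.e.
\item For every continuous $N:L^p(\Omega)\to\cF$ there is $z=(\nabla u,\sigma)\in\cE$ with $f_z=N(u)$.
\end{enumerate}
Moreover, let $z_0\in\cX$ satisfy $z_0(x)\in K_\eps(x)$ a.e., and let $\cB\subset\cX$ be weakly compact and disjoint from $\cX_0(z_0)$. Then $\cE$ can be chosen disjoint from $\cB$.
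\end{prop}

The proof needs four lemmas. Let $\cM$ be the family of maximal monotone subsets of $\R^{2n}$ that are contained in $D$. It is not empty, since it contains $\partial W^{**}(x,\cdot)$. As in \cite{FMT}, we identify a graph with the map $\phi$ of (M1). At the point $\frac12(y+\phi,y-\phi)$ we have $Q=\frac14(|y|^2-|\phi|^2)$. So membership in $D$ is a convex condition on $\phi(y)$, and it bounds $\phi(y)$. Hence $\cM$ is a compact convex subset of $C(\R^n;\R^n)$ for locally uniform convergence.

For $G\in\cM$ and $k\in D$ define
\begin{equation}\label{cone}
G\vee k=\{(1-s)k+sy:\ y\in G,\ s\in[0,1],\ Q(y-k)\ge0,\ (1-s)Q(y-k)=0\}.
\end{equation}
Thus the part of $G$ where $Q(\cdot-k)<0$ is replaced by a cone with vertex $k$.

\begin{lemma}\label{graphs}
\begin{enumerate}[label=\rm(\roman*)]
\item The set $G\vee k$ belongs to $\cM$, contains $k$, and depends continuously on $(G,k)$.
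\item For every sequence $(k_i)_{i\ge1}$ in $D$ there is $A\in\cM$ such that each $y\in A$ can be written as
\begin{equation}\label{mean}
y=\sum_{i\ge1}2^{-i}y_i,\qquad y_i\in A\vee k_i,\qquad y_i-y\in L_{e_1}.
\end{equation}
If the $k_i$ are measurable functions of $x$, then $A$ can be chosen measurable in $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A segment $[k,y]$ with $Q(y-k)=0$ lies in a translate of some $L_\omega$. So $G\vee k\subset D$. For two points of $G\vee k$ with parameters $(y,s)$ and $(y',s')$, the value of $Q$ on their difference is
\[
ss'Q(y-y')+s(s-s')Q(y-k)+s'(s'-s)Q(y'-k).
\]
Each term is non-negative, because $Q(y-k)>0$ forces $s=1$. So $G\vee k$ is monotone.

Let $\eta\ne\pi k$. For $t\ge0$ let $y(t)$ be the point of $G$ with $\pi y(t)=\pi k+t(\eta-\pi k)$. The continuous function $g(t)=Q(y(t)-k)$ satisfies $g(0)\le0$, and it tends to $+\infty$ by \eqref{young}. So $g$ has a zero, and $k\in G\vee k$. If $g(1)\ge0$, then $y(1)\in G\vee k$. Otherwise $g(t)=0$ for some $t>1$, and $k+(y(t)-k)/t\in G\vee k$. In both cases $\eta\in\pi(G\vee k)$. By (M1), $G\vee k$ is maximal.

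Let $(G_m,k_m)\to(G,k)$, and suppose that points $w_m=(1-s_m)k_m+s_my_m$ of $G_m\vee k_m$ converge to $w$. Either $y_m=w_m$ or $Q(y_m-k_m)=0$, so $(y_m)$ is bounded by \eqref{young}. Passing to a subsequence, we get $w\in G\vee k$. Thus every cluster point of $(G_m\vee k_m)$ in $\cM$ is contained in $G\vee k$, and equals it by maximality.

(ii) For $G_i\in\cM$ put
\[
\Theta((G_i)_i)=\Big\{\sum_i2^{-i}y_i:\ y_i\in G_i,\ y_i-y_1\in L_{e_1}\Big\}.
\]
Exchanging the coordinates $\xi_1$ and $\sigma_1$ preserves $Q$ and turns $L_{e_1}$ into $\{0\}\times\R^n$. In the new coordinates $\Theta$ is the operator $\sum_i2^{-i}G_i$. By \eqref{young} the $G_i$ are bounded on bounded sets, uniformly in $i$. By (M3) they are everywhere defined. Their weighted sum is monotone and locally bounded, with closed graph and convex values. So it is maximal by (M4). It lies in $D$, because $D$ is convex along $L_{e_1}$. The argument used in (i), with a diagonal extraction, shows that $\Theta:\cM^{\N}\to\cM$ is continuous.

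By the Schauder--Tychonoff theorem there is $A$ with $A=\Theta((A\vee k_i)_i)$, and this gives \eqref{mean}. The fixed point equation is a closed condition on $((k_i)_i,A)$, so a measurable choice exists.
\end{proof}

We now fix measurable selections $k_i(x)$, $i\ge1$, that are dense in $K_\eps(x)$. If $z_0$ is given as in Proposition \ref{inv}, we take $k_1=z_0$. Let $A(x)$ be given by Lemma \ref{graphs}, and put $A_i(x)=A(x)\vee k_i(x)$. Let $\cJ$ be the set of measurable maps $j:\Omega\to\{1,2,\dots\}$, with the distance $|\{j\ne j'\}|$. For $j\in\cJ$ put $k_j(x)=k_{j(x)}(x)$ and
\[
\cG_j=\{z\in Y:z(x)\in A_{j(x)}(x)\text{ a.e.}\}.
\]

The set $\cG_j\cap\cZ_f$ may have many points. To select one, we perturb the problem. Let $J_r(\xi)=|\xi|^{r-2}\xi$, and let
\[
Rg(x)=\mu\int e^{-|x-x'|^2}g(x')\,dx',
\]
where $\mu>0$ is chosen below. The operator $R$ is compact from $L^p$ and from $L^q$ into $C(\overline\Omega)$, and $\langle Rg,g\rangle>0$ for $g\ne0$. So a bounded sequence with $\langle Rg_m,g_m\rangle\to0$ tends weakly to $0$. For $v=(\xi_v,\sigma_v)\in Y$ and $t\in[0,1]$ define a bijection $T=T_{v,t}$ of $Y$ by $T(\tilde\xi,\tilde\sigma)=(\xi,\sigma)$, where
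\begin{equation}\label{T}
\xi=\tilde\xi-R(\tilde\sigma-\sigma_v)-tJ_q(\tilde\sigma),\qquad
\sigma=\tilde\sigma-R(\xi-\xi_v)-tJ_p(\xi).
\end{equation}
Then $T_{v,0}v=v$. A direct computation gives
\begin{equation}\label{ident}
\cQ(T\tilde z-T\tilde z')=\cQ(\tilde z-\tilde z')-\cD,
\end{equation}
where $\cD$ is a sum of four non-negative terms:
\begin{align*}
\cD={}&\langle R(\tilde\sigma-\tilde\sigma'),\tilde\sigma-\tilde\sigma'\rangle+\langle R(\xi-\xi'),\xi-\xi'\rangle\\
&+t\langle J_q\tilde\sigma-J_q\tilde\sigma',\tilde\sigma-\tilde\sigma'\rangle+t\langle J_p\xi-J_p\xi',\xi-\xi'\rangle .
\end{align*}
Let $v_m$ and $\tilde z_m,\tilde z_m'\in\cZ_{f_m}$ be bounded sequences, let $t_m\to0$, and write $T_m=T_{v_m,t_m}$. Then \eqref{ident} and \eqref{T} give
\begin{equation}\label{stab}
\liminf_m\cQ(T_m\tilde z_m-T_m\tilde z_m')\ge0\quad\Longrightarrow\quad\tilde z_m-\tilde z_m'\wto0 .
\end{equation}

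For $r>0$ let $\cC=\{z\in\bigcup_f\cZ_f:\|z\|\le r\}$, with the weak topology, and let $\cP=\cC\times\cF$. Both sets are convex, compact and metrizable.

\begin{lemma}\label{solve}
The numbers $r$ and $\mu$ can be fixed so that $\cX\subset\cC$ and the following holds. For $j\in\cJ$, $P=(v,f)\in\cP$ and $t\in[0,1]$ there is a unique $\Sigma(j,P,t)\in\cZ_f$ such that
\[
w(j,P,t):=T_{v,t}\Sigma(j,P,t)\in\cG_j .
\]
Moreover, $\Sigma(j,P,t)\in\cC$. The maps $\Sigma$ and $w$ are continuous for the weak topology of $Y$, and for the norm topology where $t>0$.
\end{lemma}

\begin{proof}
First, $\cG_j$ is maximal monotone. Indeed, given $z\in Y$, let $z'(x)\in A_{j(x)}(x)$ satisfy $\pi z'=\pi z$. Then $Q(z'-z)=-|\xi'-\xi|^2$, so $z'\in\cG_j$ by \eqref{young}. If $\cQ(z'-z)\ge0$, then $z=z'$.

By \eqref{T}, the set $\tilde\cG=T^{-1}\cG_j$ is obtained from $\cG_j$ by twice adding a continuous monotone map and inverting. So it is maximal monotone, by (M2) and (M4). By \eqref{young} and \eqref{ident},
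\begin{equation}\label{apriori}
\Psi(T\tilde z)\le2c_1\cQ(\tilde z-\tilde z')+C(\Psi(T\tilde z')+1)\qquad\forall\tilde z\in\tilde\cG,\ \tilde z'\in Y.
\end{equation}
The choice $\tilde z'=(\tilde\xi,0)$ shows that $\tilde\cG$ is bounded on bounded sets. So it is everywhere defined, by (M3). The operator $\mathcal N=\{(\tilde\xi,-\tilde\sigma):(\tilde\xi,\tilde\sigma)\in\cZ_f\}$ is a translate of the product of a closed subspace and its annihilator. So it is maximal monotone, and so is $\tilde\cG+\mathcal N$. If $g\in(\tilde\cG+\mathcal N)(\tilde\xi)$, then \eqref{apriori} with $\tilde z'=z^f+(0,g)$ bounds $\tilde\xi$ in terms of $g$. By (M3) applied to the inverse, $\tilde\cG+\mathcal N$ is onto. Thus $\tilde\cG\cap\cZ_f\ne\emptyset$. Uniqueness follows from \eqref{ident}.

Suppose that $R$, $R\xi_v$ and $R\sigma_v$ have norms at most $1$. Then $T$ and $T^{-1}$ are bounded on bounded sets, with bounds independent of $\mu$, $v$ and $t$. So \eqref{apriori} with $\tilde z'=z^f$ bounds the solution by a fixed number $r$. We enlarge $r$ so that $\cX\subset\cC$. We then take $\mu$ so small that the supposition holds for all $v\in\cC$.

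Let $(j_m,P_m,t_m)\to(j,P,t)$, with solutions $\tilde z_m$ and $\tilde z$. Put $\tilde z_m'=\tilde z+z^{f_m}-z^f\in\cZ_{f_m}$. Then $T_m\tilde z_m'\to T\tilde z$ in norm. By monotonicity on $\{j_m=j\}$, and by \eqref{young} elsewhere,
\[
\cQ(T_m\tilde z_m-T\tilde z)\ge-C\int_{\{j_m\ne j\}}(\psi(T\tilde z)+1)\longrightarrow0 .
\]
So $\liminf_m\cQ(T_m\tilde z_m-T_m\tilde z_m')\ge0$. If $t=0$, then \eqref{stab} and \eqref{T} give the weak convergence of $\tilde z_m$ and $T_m\tilde z_m$. If $t>0$, the last two terms of $\cD$ tend to $0$. Then $\tilde\sigma_m\to\tilde\sigma$ and $\xi_m\to\xi$ in norm, and \eqref{T} gives the same for the other two components.
\end{proof}

Let $\cC'=\{T_{v,0}\tilde z:v,\tilde z\in\cC\}$. This set is contained in the sum of $\cC$ and a norm compact set. We write $w_h\rightsquigarrow w$ if $\sup_h\psi(w_h)\in L^1(\Omega)$ and, for every measurable $E\subset\Omega$,
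\[
\sup_{z\in\cC'}\Big|\int_E\big(Q(z-w_h)-Q(z-w)\big)\Big|\longrightarrow0 .
\]
The integrands are equi-integrable, by H\"older's inequality. So it is enough to test a fixed sequence $E_1,E_2,\dots$ that is dense for the distance $|E\triangle E'|$, and diagonal arguments are available. The convergence is also uniform on families of sets that are compact for this distance.

\begin{lemma}\label{split}
Let $j\in\cJ$ and $w\in\cG_j$. There are a measurable $s:\Omega\to[0,1]$ and $y\in Y$ with
\begin{equation}\label{sy}
w=(1-s)k_j+sy,\qquad\psi(y)\le C(\psi(w)+1),
\end{equation}
and there are $j_h\in\cJ$ and $w_h\in\cG_{j_h}$, such that $w_h\rightsquigarrow w$ and
\[
\liminf_h|E\cap\{j_h=i\}|\ge2^{-i}\int_Es\qquad\text{for all }i\text{ and all measurable }E.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: plane waves.} Let $d=(t\omega,\tau)\in L_\omega$. Let $\chi$ be bounded and $1$-periodic with mean zero, and let $X$ be a primitive of $\chi$. Put $\chi_h(x)=\chi(h\omega\cdot x)$ and $X_h(x)=X(h\omega\cdot x)$. For $\varphi\in C_c^\infty(\Omega)$ and $z=(\nabla u,\sigma)\in\cC$,
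\[
\int\varphi\chi_hB(d,z)=\frac th\int X_h(\varphi f_z-\sigma\cdot\nabla\varphi)-\int\chi_h\,u\,\tau\cdot\nabla\varphi .
\]
This tends to $0$ as $h\to\infty$, uniformly on $\cC$, because $u$ ranges in a compact subset of $L^p$. By density the same holds with $\varphi=\one_E$.

\emph{Step 2: variable waves.} Let $\omega$, $\theta_i$, $d_i$ ($i\in\N$) be measurable functions with
\[
\theta_i\ge0,\quad\sum_i\theta_i=1,\quad d_i(x)\in L_{\omega(x)},\quad\sum_i\theta_id_i=0,\quad\sup_i\psi(d_i)\in L^1 .
\]
We claim that there are measurable $I_h:\Omega\to\N$ such that $\one_{\{I_h=i\}}\to\theta_i$ weakly$^*$, and $w'+d_{I_h}\rightsquigarrow w'$ for every $w'\in Y$.

We first obtain the weak$^*$ convergence together with
\begin{equation}\label{wave}
\sup_{z\in\cC}\Big|\int_E(\one_{\{I_h=i\}}-\theta_i)B(d_i,z)\Big|\longrightarrow0\qquad\forall i,\ \forall E.
\end{equation}
The condition $\sum_i\theta_id_i=0$ plays no role in this. Suppose that $\omega$, $(\theta_i)_i$ and each $d_i$ take finitely many values. Put $I_h(x)=i$ when the fractional part of $h\omega(x)\cdot x$ lies in $[\sum_{l<i}\theta_l,\sum_{l\le i}\theta_l)$. Then Step 1 gives \eqref{wave}. In general, approximate $(\theta_i)_i$ in $L^1(\Omega;\ell^1)$, $\omega$ almost everywhere, and each $d_i$ in $Y$, by such functions. Project the approximation of $d_i$ onto the subspace given by the approximation of $\omega$, and take a diagonal sequence.

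By the weak$^*$ convergence, \eqref{wave} still holds when a norm compact set is added to $\cC$. Since $Q(d_i)=0$ and $\sum_i\theta_id_i=0$,
\[
Q(z-w'-d_{I_h})-Q(z-w')=-\sum_i(\one_{\{I_h=i\}}-\theta_i)B(d_i,z-w').
\]
The terms with $i>i_0$ contribute little when $i_0$ is large. Indeed, $|\{I_h>i_0\}|\to\int\sum_{i>i_0}\theta_i$, and the functions $\sup_i|B(d_i,z-w')|$, $z\in\cC'$, are equi-integrable. The claim follows.

\emph{Step 3: two splittings.} Choose $s$ and $y$ measurably as in \eqref{cone}, with $y(x)\in A(x)$. On $\{s<1\}$ put $d_0=y-w$ and $d_1=k_j-w$. Both are multiples of $y-k_j$, and $Q(y-k_j)=0$. So they lie in a common $L_{\omega(x)}$, and \eqref{young} bounds $\psi(y)$ and $\psi(k_j)$ there by $C(\psi(w)+1)$. On $\{s=1\}$ we have $y=w$, and we put $d_0=d_1=0$. This proves \eqref{sy}.

Apply Step 2 with $\theta_0=s$ and $\theta_1=1-s$. We get sets $F_h$ with $\one_{F_h}\to s$ weakly$^*$, and functions $w_h'\rightsquigarrow w$. These satisfy $w_h'=y$ on $F_h$, and $w_h'(x)\in A_{j(x)}(x)$ outside $F_h$.

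Next decompose $y$ measurably as in \eqref{mean}. By \eqref{young}, $\psi(y_i)\le C(\psi(w)+1)$. For fixed $h$ apply Step 2 with $\omega=e_1$, $\theta_i=2^{-i}$ and $d_i=\one_{F_h}(y_i-y)$, $i\ge1$. This gives maps $I_m$. Let $(j_{h,m},w_{h,m})$ equal $(I_m,y_{I_m})$ on $F_h$ and $(j,w_h')$ elsewhere. Then $w_{h,m}\in\cG_{j_{h,m}}$, and $w_{h,m}\rightsquigarrow w_h'$ as $m\to\infty$. Also
\[
\liminf_m|E\cap\{j_{h,m}=i\}|\ge2^{-i}|E\cap F_h| .
\]
All these functions satisfy $\psi(w_{h,m})\le C(\psi(w)+1)$, so a diagonal sequence has the required properties.
\end{proof}

For a continuous map $j:\cP\to\cJ$ put $\Sigma_j(P)=\Sigma(j(P),P,0)$ and $w_j(P)=w(j(P),P,0)$. By Lemma \ref{solve}, $\Sigma_j\in C(\cP;\cC)$. Put
\[
\Delta(x,z)=\min\{1,\dist(z,K_\eps(x))\},\qquad\bar p=\max\{p,q\}.
\]

\begin{lemma}\label{refine}
There is $c_0>0$ with the following property. For every continuous $j:\cP\to\cJ$ there are continuous $j_l:\cP\to\cJ$ such that $\Sigma_{j_l}\to\Sigma_j$ uniformly and
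\begin{equation}\label{gain}
\liminf_l|E\cap\{j_l(P_l)=i\}|\ge c_02^{-i}\Big(\int_E\Delta(x,w_j(P))\Big)^{\bar p}
\end{equation}
for all $i$, all measurable $E$, and all sequences $P_l\to P$.
\end{lemma}

\begin{proof}
Fix $l$. The map $\hat w(P)=w(j(P),P,1/l)$ is norm continuous. So there are finitely many points $P^m\in\cP$ and a continuous partition of unity $(\alpha_m)$ on $\cP$ such that the function
\[
g_m(P)=\psi(\hat w(P^m)-\hat w(P))+\one_{\{j(P^m)\ne j(P)\}}
\]
has integral at most $1/l$ whenever $\alpha_m(P)>0$. Let $\Omega_m(P)$ be the set of $x\in\Omega$ for which the fractional part of $\nu x_1$ lies in $[\sum_{m'<m}\alpha_{m'}(P),\sum_{m'\le m}\alpha_{m'}(P))$. As $\nu\to\infty$, $\one_{\Omega_m(P)}\to\alpha_m(P)$ weakly$^*$, uniformly in $P$. The functions $g_m(P)$ form a compact subset of $L^1$. So we can fix $\nu$ with
\begin{equation}\label{patch}
\sum_m\int_{\Omega_m(P)}g_m(P)\le2/l\qquad\forall P\in\cP .
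\end{equation}
The sets $\Omega_m(P)$ then depend continuously on $P$.

Lemma \ref{split} applied to $(j(P^m),\hat w(P^m))$ gives $s^m,y^m,j^m_h,w^m_h$. Define functions on $\Omega$, depending on $l$ and $P$, by
\[
(j^\circ,w^\circ,s^\circ,y^\circ,j_l,w_l)=(j(P^m),\hat w(P^m),s^m,y^m,j_h^m,w_h^m)\quad\text{on }\Omega_m(P).
\]
Then $j_l:\cP\to\cJ$ is continuous and $w_l(P)\in\cG_{j_l(P)}$. The sets $\Omega_m(P)$ form a compact family. So we can fix $h$ such that, for all $P\in\cP$, $z\in\cC'$ and $i,i'\le l$,
\begin{equation}\label{choice}
|\cQ(z-w_l)-\cQ(z-w^\circ)|\le\frac1l,\qquad|E_{i'}\cap\{j_l=i\}|\ge2^{-i}\int_{E_{i'}}s^\circ-\frac1l .
\end{equation}

Now let $P_l=(v_l,f_l)\to P$, and evaluate all these functions at $P_l$. Put $\tilde z_l=\Sigma_{j_l}(P_l)$ and $\tilde z_l'=\Sigma(j(P_l),P_l,1/l)$. Both $T_{v_l,0}\tilde z_l$ and $w_l$ lie in $\cG_{j_l(P_l)}$, so $\cQ(T_{v_l,0}\tilde z_l-w_l)\ge0$. By \eqref{patch} and \eqref{T}, $w^\circ-T_{v_l,0}\tilde z_l'\to0$ in norm. Hence \eqref{choice} and \eqref{stab} give $\tilde z_l-\tilde z_l'\wto0$. By Lemma \ref{solve}, $\tilde z_l'\wto\Sigma_j(P)$. Since $\cP$ is compact, $\Sigma_{j_l}\to\Sigma_j$ uniformly.

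To prove \eqref{gain}, put $z=w_j(P)$ and $k=k_{j(P)}$. Define
\[
\phi=\frac{z-k}{|z-k|\max\{1,|z-k|\}},
\]
with $\phi=0$ where $z=k$. Then $|\phi|\le1$, $|\phi||k|\le1+|z|$ and $\phi\cdot(z-k)\ge\Delta(x,z)$. We have $w^\circ\wto z$ and $|\{j^\circ\ne j(P)\}|\to0$. By \eqref{sy}, $y^\circ$ is bounded in $Y$, and $w^\circ-k=s^\circ(y^\circ-k)$ on $\{j^\circ=j(P)\}$. Therefore
\begin{align*}
\int_E\Delta(x,z)&\le\lim_l\int_{E\cap\{j^\circ=j(P)\}}\phi\cdot(w^\circ-k)\\
&\le\liminf_l\int_Es^\circ(|y^\circ|+|z|+1)\le C\liminf_l\Big(\int_Es^\circ\Big)^{1/\bar p}.
\end{align*}
With \eqref{choice} and the density of the sets $E_{i'}$, this gives \eqref{gain}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{inv}]
Let $\mathscr S$ be the closure in $C(\cP;\cC)$ of the set of all maps $\Sigma_j$. It is a complete metric space, and $\Sigma(v,f)\in\cZ_f$ for every $\Sigma\in\mathscr S$. Put
\[
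\cE(\Sigma)=\{v\in\cC:\Sigma(v,f_v)=v\}.
\]
This set is compact. It has property (ii), because the map $v=(\nabla u,\sigma)\mapsto\Sigma(v,N(u))$ has a fixed point by the Schauder--Tychonoff theorem. If $\Sigma_m\to\Sigma$ and $v_m\in\cE(\Sigma_m)$, then every weak cluster point of $(v_m)$ lies in $\cE(\Sigma)$. Since $T_{v,0}v=v$,
\begin{equation}\label{fixed}
v\in\cE(\Sigma_j),\ P=(v,f_v)\quad\Longrightarrow\quad v=w_j(P)\in\cG_{j(P)} .
\end{equation}

For $\varphi\in C(\cC;\R)$ let $m_\varphi(\Sigma)$ be the minimum of $\Psi+\varphi$ on $\cE(\Sigma)$. This is a bounded lower semicontinuous function on $\mathscr S$, so its points of continuity form a residual set. The space $C(\cC;\R)$ is separable, and $|m_\varphi-m_{\varphi'}|\le\|\varphi-\varphi'\|_\infty$. By Baire's theorem, there is a dense set of points $\Sigma_*$ at which all the $m_\varphi$ are continuous. We show that $\cE=\cE(\Sigma_*)$ has property (i) for each of them.

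Fix $\varphi$, and choose continuous maps $j^m$ with $\Sigma_{j^m}\to\Sigma_*$. Let $j^m_l$ be the maps that Lemma \ref{refine} associates with $j^m$. Let $v_{m,l}$ minimize $\Psi+\varphi$ on $\cE(\Sigma_{j^m_l})$. After passing to subsequences,
\[
v_{m,l}\wto v_m\in\cE(\Sigma_{j^m})\quad(l\to\infty),\qquad v_m\wto v_*\in\cE\quad(m\to\infty).
\]
By lower semicontinuity of $\Psi$ and continuity of $m_\varphi$ at $\Sigma_*$,
\[
(\Psi+\varphi)(v_*)\le\limsup_m(\Psi+\varphi)(v_m)\le\limsup_m\limsup_l(\Psi+\varphi)(v_{m,l})=m_\varphi(\Sigma_*).
\]
So $v_*$ minimizes $\Psi+\varphi$ on $\cE$, and equality holds throughout. By \eqref{RR}, $v_m\to v_*$ in norm. Likewise $v_{m,l(m)}\to v_*$ in norm, whenever $l(m)$ grows fast enough.

Suppose that $v_*(x)\notin K_\eps(x)$ on a set of positive measure. By Lemma \ref{polar} and the density of the $k_i$, there are an index $i$ and a set $E$ of positive measure on which
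\[
Q(v_*-k_i)<0\qquad\text{and}\qquad\Delta(x,v_*)>0 .
\]
Let $U_m$ be the part of $E$ where $j^m_{l(m)}(v_{m,l(m)},f_{v_{m,l(m)}})=i$. By \eqref{fixed}, and since $k_i\in A_i$, we have $Q(v_{m,l(m)}-k_i)\ge0$ on $U_m$. So $|U_m|\to0$. On the other hand, by \eqref{gain} and \eqref{fixed} we can choose $l(m)$ so large that
\[
|U_m|\ge c_02^{-i}\Big(\int_E\Delta(x,v_m)\Big)^{\bar p}-\frac1m .
\]
The right-hand side has a positive limit, which is a contradiction. Thus, for every $\varphi$, some minimizer of $\Psi+\varphi$ on $\cE$ takes its values in $K_\eps$.

Now let $v\in\cE$ be arbitrary, and let $d$ be a metric for $\cC$. Taking $\varphi=h\,d(\cdot,v)$, we find $v^h\in\cE$ with values in $K_\eps$ and
\[
\Psi(v^h)+h\,d(v^h,v)\le\Psi(v).
\]
By \eqref{RR}, $v^h\to v$ in norm as $h\to\infty$. This proves (i), and also $\cE\subset\cX$.

Finally, let $z_0$ and $\cB$ be given, so that $k_1=z_0$. For the constant map $j\equiv1$, \eqref{fixed} gives $\cE(\Sigma_j)\subset\cX_0(z_0)$. So $\cE(\Sigma)\cap\cB=\emptyset$ for all $\Sigma$ near $\Sigma_j$, and we choose $\Sigma_*$ among them.
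\end{proof}

\subsection{Proof of Theorem \ref{main}}

\emph{Step 1: reduction to bounded $b$.} Let $\tau_\ell$ be the truncation at the levels $\pm\ell$. By Assumption \ref{A3},
\[
V(x,\tau_\ell s)\le V(x,s)+c(1+|s|^\kappa)|s|\one_{\{|s|>\ell\}} .
\]
Hence $\limsup_{\ell\to\infty}\overline\Phi(\tau_\ell u)\le\overline\Phi(u)$ for $u\in S$. So there is a bounded $u^\sharp\in S$ with $\overline\Phi(u^\sharp)\le\inf_S\overline\Phi+\eps/2$.

Replace $b(x,s)$ by $b(x,\tau_\ell s)$, keeping $V(\cdot,0)$. Suppose that $z=(\nabla u,\sigma)$ satisfies (i) and (ii) for the modified problem. Then $u$ is bounded, by Lemma \ref{compact}. Put $\Lambda=c(1+\|u\|_\infty^\kappa)$. Test the equation with $\sgn(u)(|u|-t)_+$, where $t\ge\|\bar u\|_\infty$. Using $z(x)\in D$ and Poincar\'e's inequality in $W^{1,1}_0$, we get
\[
\int_{\{|u|>t\}}|\nabla u|^p\le C(1+\Lambda^q)\,|\{|u|>t\}| .
\]
The usual iteration on level sets \cite[Chapter 7]{Giu} gives $\|u\|_\infty\le C(1+\Lambda^{1/(p-1)})$. Since $\kappa<p-1$, it follows that $\|u\|_\infty\le\ell_0$, with $\ell_0$ independent of $\ell$ and $\eps$.

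Take $\ell\ge\max\{\ell_0,\|u^\sharp\|_\infty\}$. Then (i)--(iii) for the modified problem, with $\eps/2$, imply (i)--(iii) for the original one. The uniform bounds follow from Lemma \ref{compact}, with $M$ a bound for $|b|$ on $\Omega\times[-\ell_0,\ell_0]$.

So we assume from now on that $b$ is bounded and has a non-decreasing modulus of continuity $\varpi\le2\sup|b|$ in $s$, independent of $x$. We fix $M=\sup|b|+2$. Let $H$ be a bound for $|\int u|$ on $\cX$. We call $z=(\nabla u,\sigma)\in\cX$ a \emph{strict subsolution with margin $\eta\in(0,1/3]$} if
\[
-M+\eta\le f_z\le-b(x,u)-3\eta\quad\text{a.e.}
\]

\emph{Step 2: one move.} Let $z_0=(\nabla u_0,\sigma_0)$ be a strict subsolution with margin $\eta$. Let $0<\delta\le\rho$ with $\varpi(\delta)\le\eta$. For $\lambda\in[0,\eta]$ define a continuous map $N_\lambda:L^p(\Omega)\to\cF$ by
\begin{gather*}
N_\lambda(u)=-(1-\chi)\big(b(x,\max\{u,u_0-\delta\})+\lambda\big)-\chi\,(M-\eta/2),\\
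\chi=\min\Big\{1,\Big(\frac{u-u_0}\rho-1\Big)_+\Big\}.
\end{gather*}
Let $\cB$ be the set of all $z=(\nabla u,\sigma)\in\cX$ that satisfy $f_z=N_\lambda(u)$ for some $\lambda\in[0,\eta]$, but do not satisfy
\begin{equation}\label{band}
u_0-\delta<u<u_0+3\rho\quad\text{on }\overline\Omega .
\end{equation}
By Lemma \ref{compact}, $\cB$ is weakly compact.

We claim that $\cB\cap\cX_0(z_0)=\emptyset$. Let $z\in\cX_0(z_0)$ satisfy $f_z=N_\lambda(u)$. On $\{u<u_0\}$ we have $f_z\ge-b(x,u_0)-2\eta\ge f_{z_0}+\eta$. Hence
\[
0\le\int_{\{u<u_0\}}Q(z_0-z)=\int(f_{z_0}-f_z)(u_0-u)_+\le-\eta\int(u_0-u)_+ ,
\]
and $u\ge u_0$. On $\{u>u_0+2\rho\}$ we have $f_z=-M+\eta/2\le f_{z_0}-\eta/2$. Testing with $(u-u_0-2\rho)_+$ gives $u\le u_0+2\rho$ in the same way. The claim follows.

Suppose now that $\cE$ is given by Proposition \ref{inv}, for some parameter $\eps'$ in place of $\eps$, and that $\cE\cap\cB=\emptyset$. Then $\cE$ contains a point $z$ that satisfies \eqref{band} and one of the following:
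\begin{enumerate}[label=(\alph*)]
\item $f_z=-b(x,u)$.
\item $z$ is a strict subsolution and $\max(u-u_0)>\rho$.
\end{enumerate}
To see this, take for each $\lambda\in(0,\eta]$ a point $z_\lambda\in\cE$ with $f_{z_\lambda}=N_\lambda(u_\lambda)$. It satisfies \eqref{band}, so
\[
-M+\eta/2\le f_{z_\lambda}\le-b(x,u_\lambda)-\lambda .
\]
Thus $z_\lambda$ is a strict subsolution with margin $\lambda/3$. If $\max(u_\lambda-u_0)>\rho$ for some $\lambda$, we have (b). Otherwise $\chi=0$ for every $\lambda$. Since $\cE$ is compact, the $z_\lambda$ then have a weak cluster point $z\in\cE$ as $\lambda\to0$. It satisfies $f_z=N_0(u)=-b(x,u)$, and hence also \eqref{band}. This is (a).

\emph{Step 3: the cost of a move.} Let $z$ be the point found in Step 2. By \eqref{fenchel} and \eqref{band},
\begin{align*}
W(x,\nabla u)&\le W^{**}(x,\nabla u_0)+\sigma\cdot\nabla(u-u_0)+\eps',\\
V(x,u)&\le V(x,u_0)+b(x,u)(u-u_0)+\varpi(3\rho)|u-u_0| .
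\end{align*}
Integrating, we get
\[
\Phi(u)\le\overline\Phi(u_0)+\eps'|\Omega|+\int(f_z+b(x,u))(u-u_0)+\varpi(3\rho)\int|u-u_0| .
\]
In both cases (a) and (b) we have $-2M\le f_z+b(x,u)\le0$ and $u-u_0>-\delta$. Therefore
\begin{equation}\label{cost}
\Phi(u)\le\overline\Phi(u_0)+(\eps'+6M\delta)|\Omega|+\varpi(3\rho)\int(u-u_0).
\end{equation}

\emph{Step 4: iteration.} Choose $\rho>0$ with $2H\varpi(3\rho)\le\eps/3$. By the H\"older bound of Lemma \ref{compact}, there is $\vartheta>0$ such that any two points of $\cX$ with $\max(u-u')\ge\rho$ satisfy $\int(u-u')_+\ge2\vartheta$. Put $N_*=1+2H/\vartheta$. Choose $\delta_*>0$ with
\[
\delta_*\le\min\{\eps,\rho,\vartheta/|\Omega|\},\qquad N_*(1+6M)|\Omega|\,\delta_*\le\eps/3 .
\]
All moves will be made with $\delta\le\delta_*$ and with one fixed $\eps'\le\delta_*$.

For $\eta\in[0,1/3]$ the functional $\overline\Phi(u)+3\eta\int u$ has a minimizer $u^\eta\in S$, by the direct method. By subdifferential calculus \cite{ET} there is $\sigma^\eta\in L^q$ with
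\[
\sigma^\eta\in\partial W^{**}(x,\nabla u^\eta)\ \text{ a.e.},\qquad-\dv\sigma^\eta=-b(x,u^\eta)-3\eta .
\]
So $(\nabla u^\eta,\sigma^\eta)\in\cX$. Comparison with the case $\eta=0$ gives $\overline\Phi(u^\eta)\le\inf_S\overline\Phi+6\eta H$. Taking $\eta>0$ small, we obtain a strict subsolution $z_0=(\nabla u_0,\sigma_0)$ with
\[
\overline\Phi(u_0)\le\inf_S\overline\Phi+\eps/3 .
\]

Fix $\delta\le\delta_*$ and $\cB$ for $z_0$ as in Step 2. The compact sets $\cX_t(z_0)$ decrease to $\cX_0(z_0)$ as $t\downarrow0$. So we can fix $\eps'\in(0,\delta_*]$ with $\cX_{\eps'}(z_0)\cap\cB=\emptyset$. For $z=(\xi,\sigma)\in K_{\eps'}(x)$ we have
\begin{align*}
W^{**}(x,\nabla u_0)&\ge W(x,\xi)+\sigma\cdot(\nabla u_0-\xi)-\eps',\\
W(x,\xi)&\ge W^{**}(x,\nabla u_0)+\sigma_0\cdot(\xi-\nabla u_0).
\end{align*}
Adding these gives $Q(z-z_0)\ge-\eps'$. Hence the set $\cE$ of Proposition \ref{inv}, for the parameter $\eps'$, lies in $\cX_{\eps'}(z_0)$ and misses $\cB$. Step 2 gives a point $z_1$.

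Suppose that $z_i$, $i\ge1$, has been obtained in case (b). It is a strict subsolution with values in $K_{\eps'}$. Choose a new $\delta\le\delta_*$ and a new $\cB$ for $z_i$. By the last part of Proposition \ref{inv}, there is a new set $\cE$ that misses $\cB$, for the \emph{same} parameter $\eps'$. Step 2 gives $z_{i+1}$.

Each move of type (b) increases $\int u$ by at least $2\vartheta-\delta_*|\Omega|\ge\vartheta$. So case (a) occurs at some step $m\le N_*$. The point $z_m$ satisfies (i) and (ii). We sum \eqref{cost} over the $m$ moves and use $\overline\Phi\le\Phi$. The last terms telescope, and
\[
\Phi(u_m)\le\overline\Phi(u_0)+N_*(1+6M)|\Omega|\,\delta_*+2H\varpi(3\rho)\le\inf_S\overline\Phi+\eps .
\]
This is (iii). \qed

\section{Application to stationary values}

We now compare the set of stationary values with the value of the minimization problem.

\begin{cor}[Stationary values]\label{values}
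Let Assumptions \ref{A1}--\ref{A3} hold.
\begin{enumerate}[label=\rm(\roman*)]
\item The set $\langle\delta\rangle_S\Phi$ is not empty, and $\inf\langle\delta\rangle_S\Phi=\inf_S\Phi=\inf_S\overline\Phi$.
\item If $\Phi$ has no minimizer, then it has infinitely many stationary values, and they accumulate at the infimum. In particular, if the stationary value is unique, then a minimizer exists.
\item Let $u_*$ be a bounded minimizer of $\overline\Phi$ that is isolated among the minimizers of $\overline\Phi$ for the $L^\infty$ norm. Then some minimizing sequence of extremals of $\Phi$ converges uniformly to $u_*$.
\end{enumerate}
\end{cor}

\begin{proof}
Parts (i) and (ii) follow at once from Theorem \ref{main}. For (iii), choose $r>0$ so that no other minimizer of $\overline\Phi$ satisfies $\|u-u_*\|_\infty\le r$. Add $(|s-u_*(x)|-r)_+^2$ to $V$. Assumption \ref{A3} still holds, and $u_*$ is the only minimizer of the new relaxed functional. Apply Theorem \ref{main} to the new problem with $\eps\to0$. By the uniform bounds and the weak lower semicontinuity of the relaxed functional, its extremals converge uniformly to $u_*$. For small $\eps$ they stay within distance $r$ of $u_*$, where the added term vanishes.
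\end{proof}

For the model \eqref{GL} the H\"older bound improves to an interior Lipschitz bound. The argument is the linearization at infinity of Chipot and Evans \cite{CE}.

\begin{cor}[Ginzburg--Landau type energies]
Under Assumption \ref{A1}, $\Phi_{GL}$ has a minimizing sequence of extremals that is equi-Lipschitz on every compact subset of $\Omega$.
\end{cor}

\begin{proof}
Let $(u,\sigma)$ be given by Theorem \ref{main}. We have $\sigma=2\gamma\nabla u$ where $|\nabla u|^2>\beta$, and $|\sigma|\le2\gamma\sqrt\beta$ elsewhere. So $\dv(\nabla u-F)=g$, with $|F|\le C\one_{\{|\nabla u|^2\le\beta\}}$ and $|g|\le C$, uniformly in $\eps$.

Consider concentric balls $B_r\subset\Omega$. Let $m(r)$ be the mean of $\nabla u$ on $B_r$, and let $O(r)^2$ be the mean of $|\nabla u-m(r)|^2$. Let $\nu(r)$ be the fraction of $B_r$ on which $|\nabla u|^2\le\beta$. Comparison with the harmonic replacement of $u$ gives constants $\theta\in(0,1)$ and $C_1$ such that
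\[
O(\theta r)\le\tfrac14O(r)+C_1\big(r+\nu(r)^{1/2}\big).
\]
Since $\nu\le1$, the function $O$ is bounded along the radii $r_i=\theta^ir_0$. If $|m(r)|\ge\sqrt\beta+4C_1$, Chebyshev's inequality gives $\nu(r)^{1/2}\le O(r)/(4C_1)$, and then
\[
O(\theta r)\le\tfrac12O(r)+C_1r .
\]
Also $|m(\theta r)-m(r)|\le\theta^{-n/2}O(r)$. So $|m(r_i)|$ changes by a bounded amount in each single step, and by a bounded total amount along any run of consecutive indices with $|m(r_i)|\ge\sqrt\beta+4C_1$. Hence $\sup_i|m(r_i)|$ is bounded in terms of $r_0$, $\|\nabla u\|_2$ and the data. Lebesgue's differentiation theorem concludes the proof.
\end{proof}

\section{Conclusions}

For scalar functionals of the form \eqref{Phi} in dimension $n\ge2$, under Assumptions \ref{A1}--\ref{A3}, extremization and minimization have the same infimum. Lack of convexity can destroy the minimizers, but exact solutions of the Euler--Lagrange equation remain arbitrarily close to the least energy. They can be taken equi-H\"older, and with the Weierstrass condition satisfied up to any prescribed error. The proof uses the scalar structure twice: every null direction of $\xi\cdot\sigma$ carries a plane wave, and subsolutions can be compared. It does not cover vector-valued unknowns, the control systems of \cite{Bas}, Lagrangians that couple $u$ with $\nabla u$, or critical levels of min-max type.

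\end{document}
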